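# Families of principal submatrices that characterize row sufficiency

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adler, Cottle and Verma proved that a matrix is row sufficient exactly when all principal submatrices of all its principal pivotal transforms lie in Eaves's class $\mathbf L$. We determine how far the first "all" can be reduced. For each order $n\ge2$, we identify every family of index sets whose submatrices, tested in all principal pivotal transforms, still characterize row sufficiency. The criterion is a two-colouring condition on the family, and an explicit counterexample exists whenever it fails. The smallest such family has between $n\ln\frac{n+3}{4}$ and $n\log_2 n$ members, compared with the $\binom n2$ pairs underlying the test of Cottle and Guu. The submatrices of a single order $r$ suffice if and only if $2\le r\le\lfloor n/2\rfloor+1$. The same families characterize sufficient matrices when the transpose is tested as well.

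*AMS classification:* 90C33, 15B35, 05D05

*Keywords:* Linear complementarity problem; Row sufficiency; Matrix classes; Principal submatrices; Lower bounds

## 1. Introduction

The row sufficient matrices $\mathbf{RSU}$ of Cottle, Pang and Venkateswaran [6] and the class $\mathbf L$ of Eaves [7] both guarantee that a feasible linear complementarity problem (LCP) has a solution. Extending their work in [1], Adler, Cottle and Verma [2] showed that $\mathbf{RSU}\subset\mathbf L$ and that
$$\mathbf{RSU}=\mathbf L^{\mathbf{cf}}. \tag{1}$$
In words, $M$ is row sufficient if and only if every principal submatrix of every principal pivotal transform of $M$ is in $\mathbf L$. Their argument rests on a criterion of Cottle and Guu [4] (see also [17]) and needs only the $\binom n2$ submatrices of order two. We ask which other selections of submatrices would serve in (1), and how small a selection can be. We know of no earlier selection smaller than the pairs, and of no earlier lower bound.

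Theorem 4.3 answers the first question completely. A family of index sets serves if and only if, for each index $k$ and each two-colouring of a nonempty set of other indices, some member of the family contains $k$ and meets exactly one of the two colours. It follows that a single order $r$ serves precisely when $2\le r\le\lfloor n/2\rfloor+1$.

For the second question, we construct a selection of at most $n\log_2n$ contiguous submatrices and prove that every selection needs at least $n\ln\frac{n+3}4$. The ratio of these bounds tends to $1/\ln2<1.45$. The bounds count submatrices per transform and do not measure running time. Recognizing row sufficient matrices is co-NP-complete [16].

## 2. Notation and terminology

Our general reference is [5]. Throughout, $n\ge2$ and $N=\{1,\dots,n\}$. The $i$th unit vector is $e_i$, and $\operatorname{supp}x=\{i:x_i\ne0\}$. The LCP $(q,M)$ asks for $z\ge0$ with $w=q+Mz\ge0$ and $z^{\mathrm T}w=0$. The set of nonzero solutions of $(0,M)$ is $\mathrm{SOL}_+(0,M)$.

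### 2.1. Principal transformations

Let $M_{\gamma\gamma}$ be nonsingular, where $\gamma=\emptyset$ is allowed. Given vectors $w$ and $z$, form $\bar w$ and $\bar z$ by interchanging $w_i$ and $z_i$ for all $i\in\gamma$. The *principal pivotal transform* $\overline M=\wp_\gamma(M)$ is the matrix for which
$$w=Mz\iff\bar w=\overline M\bar z .$$
Writing $\beta\triangle\gamma$ for the symmetric difference, we have Tucker's formula
$$\det M_{\beta\triangle\gamma,\,\beta\triangle\gamma}=\det M_{\gamma\gamma}\,\det\overline M_{\beta\beta}. \tag{2}$$
When this number is nonzero, $\wp_\beta(\overline M)=\wp_{\beta\triangle\gamma}(M)$. If $\beta\subseteq\alpha$, pivoting on $\beta$ commutes with passing to the principal submatrix indexed by $\alpha$.

### 2.2. Classes of matrices

We use the following classes.

- $M\in\mathbf{P_0}$ if no principal minor of $M$ is negative.
- $M\in\mathbf{CSU}$ if the inequalities $z_i(Mz)_i\le0$ can hold for all $i$ only as equations.
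- $M\in\mathbf{RSU}$ if $M^{\mathrm T}\in\mathbf{CSU}$. The sufficient matrices are $\mathbf{SU}=\mathbf{RSU}\cap\mathbf{CSU}$.
- $M\in\mathbf{E_0}$ if each nonzero $z\ge0$ has an index $i$ with $z_i>0$ and $(Mz)_i\ge0$.
- $M\in\mathbf{E_1}$ if for each $z\in\mathrm{SOL}_+(0,M)$ there is a vector $u$ with
$$0\ne u\ge0,\quad M^{\mathrm T}u\le0,\quad \operatorname{supp}u\subseteq\operatorname{supp}z,\quad \operatorname{supp}M^{\mathrm T}u\subseteq\operatorname{supp}Mz. \tag{3}$$
- $\mathbf L=\mathbf{E_0}\cap\mathbf{E_1}$.

This form of the definition of $\mathbf{E_1}$ is due to Garcia [9]; see [2, Proposition 3.3].

### 2.3. Structural properties and families of index sets

As in [2], $M\in\mathbf Y^{\mathbf f}$ means that all principal pivotal transforms of $M$ lie in the class $\mathbf Y$. Likewise $M\in\mathbf Y^{\mathbf c}$ means that all principal submatrices do, and $M\in\mathbf Y^{\mathbf r}$ means that $M$ and $M^{\mathrm T}$ do. Superscripts are applied from left to right. A class is *full* if $\mathbf Y=\mathbf Y^{\mathbf f}$ and *complete* if $\mathbf Y=\mathbf Y^{\mathbf c}$. Both $\mathbf{P_0}$ and $\mathbf{RSU}$ are full and complete. Moreover, $\mathbf{P_0}\subset\mathbf{E_0}$, and $\mathbf{RSU}$ contains the positive semidefinite matrices.

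For a family $\mathcal A$ of nonempty subsets of $N$, put
$$\mathbf L_{[\mathcal A]}=\{M\in\mathcal R^{n\times n}: M_{\alpha\alpha}\in\mathbf L\text{ for all }\alpha\in\mathcal A\}.$$
When $\mathcal A$ consists of all sets of size $r$, we write $\mathbf L_{[r]}$. Relations between classes always refer to matrices of the fixed order $n$. By (1),
$$\mathbf{RSU}\subseteq(\mathbf L_{[\mathcal A]})^{\mathbf f}\quad\text{for every }\mathcal A. \tag{4}$$

A *signing* is a nonzero vector $s\in\{-1,0,1\}^n$. A vector is *unisigned* if it is nonzero and all its nonzero entries have the same sign.

**Definition.** The family $\mathcal A$ is *decisive* if, for every $k\in N$ and every signing $s$ with $s_k=0$, there is an $\alpha\in\mathcal A$ such that $k\in\alpha$ and $s_\alpha$ is unisigned.

**Remark 2.1.** For a fixed $k$, this condition is familiar from qualitative matrix theory [3,11]. Take the incidence matrix whose rows are the indices other than $k$ and whose columns are the members of $\mathcal A$ containing $k$. The condition says that every matrix with this sign pattern has linearly independent rows. Such patterns are called L-matrices in [3,11], a name unrelated to Eaves's class. We call them *sign-independent*.

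## 3. Preliminary results

We use the Cottle–Guu criterion in the following form (see [2, Theorems 4.1 and 4.2]).

**Proposition 3.1** ([4]). *A matrix $M$ is row sufficient if and only if, for every principal pivotal transform $\overline M$, all $2\times2$ principal submatrices of $\overline M$ are in $\mathbf{P_0}$ and there are no indices $h\ne k$ with $\bar m_{hh}=\bar m_{kh}=0\ne\bar m_{hk}$.*

The next fact is not new. It is a case of Stone's conjecture $\mathbf E_{\mathbf 0}^{\mathbf f}\cap\mathbf{Q_0}\subseteq\mathbf{P_0}$, where $\mathbf{Q_0}\supset\mathbf L$ is the class for which feasibility implies solvability. Mohan, Neogy and Das [14] treated Doverspike's class, and a recent preprint of Miri and Effati [13] proves the general statement. We include the standard degree argument for the case we need.

**Proposition 3.2.** $\mathbf L^{\mathbf f}\subseteq\mathbf{P_0}$.

**Proof.** Let $M\in\mathbf L^{\mathbf f}$. Put $f(x)=x^+-Mx^-$, and let $\Omega$ be the interior of the convex cone $\{w-Mz:w,z\ge0\}$.

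We first show that $f$ is proper over $\Omega$. Suppose that $\|x^\nu\|\to\infty$ while $f(x^\nu)$ stays in a compact subset of $\Omega$. Along a subsequence, $x^\nu/\|x^\nu\|$ tends to a vector $x$ with $x^+=Mx^-$, so $x^-\in\mathrm{SOL}_+(0,M)$. Take $u$ as in (3). The support conditions give $u^{\mathrm T}f(x^\nu)=0$ for large $\nu$. The sign conditions give $u^{\mathrm T}q>0$ for all $q\in\Omega$, a contradiction. Hence the degree of $f$ is defined and constant on $\Omega$.

Let $M_{\gamma\gamma}$ be nonsingular, and choose $x$ negative on $\gamma$ and positive elsewhere. Then $q=f(x)\in\Omega$. Pivoting on $\gamma$ turns $(q,M)$ into an LCP with a positive constant vector and a matrix in $\mathbf{E_0}$, and such an LCP has only the zero solution. Thus $x$ is the only preimage of $q$, and the degree equals the sign of $\det M_{\gamma\gamma}$. The case $\gamma=\emptyset$ shows that this sign is positive. $\square$

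We shall work with a classical interpolation between $I$ and $M$, whose null spaces were related to sufficiency by Guu [10]. For $t\in[0,1]^n$, let $C(t)$ have $i$th column $(1-t_i)e_i+t_iMe_i$, and let
$$p(t)=\det C(t).$$
The function $p$ and all cofactors of $C(t)$ are *multi-affine*, that is, affine in each $t_i$. At the vertex of the cube with support $\gamma$, the value of $p$ is $\det M_{\gamma\gamma}$. At a relative interior point of a box, a multi-affine function is a convex combination, with positive weights, of its values at the vertices.

An *$\alpha$-face* of the cube is obtained by fixing each coordinate outside $\alpha$ at $0$ or $1$.

**Proposition 3.3.** *Let $M\in(\mathbf L_{[\mathcal A]})^{\mathbf f}$ and $\alpha\in\mathcal A$. Then $\overline M_{\alpha\alpha}\in\mathbf{P_0}$ for every principal pivotal transform $\overline M$, and $p$ does not take both signs on any $\alpha$-face.*

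**Proof.** By Section 2.1, $\overline M_{\alpha\alpha}\in\mathbf L^{\mathbf f}$, so Proposition 3.2 gives the first claim. If $p$ is not identically zero on an $\alpha$-face, it is nonzero at a vertex of that face, say with support $\gamma$. The vertices of the face have supports $\beta\triangle\gamma$ with $\beta\subseteq\alpha$. The second claim now follows from (2). $\square$

## 4. The families that characterize RSU

We show that equality holds in (4) exactly for the decisive families.

### 4.1. Decisive families suffice

Proposition 3.1 locates a failure of row sufficiency in a submatrix of order two. The difficulty is that $\mathbf L$ is not complete, so a larger submatrix containing the offending one may well lie in $\mathbf L$. In the proof below, a signing selects the index set to be tested, and a fixed point argument produces a homogeneous solution for which (3) fails.

**Theorem 4.1.** *If $\mathcal A$ is decisive, then $(\mathbf L_{[\mathcal A]})^{\mathbf f}\subseteq\mathbf{RSU}$.*

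**Proof.** Suppose that $M\in(\mathbf L_{[\mathcal A]})^{\mathbf f}$ is not row sufficient. The signings $s=e_j$ show that every pair of indices lies in a member of $\mathcal A$. By Proposition 3.3, all $2\times2$ principal submatrices of all transforms of $M$ are then in $\mathbf{P_0}$. The class $(\mathbf L_{[\mathcal A]})^{\mathbf f}$ is full, so by Proposition 3.1 we may assume that for some $h\ne k$,
$$m_{hh}=m_{kh}=0,\qquad m_{hk}=b\ne0,\qquad m_{kk}=a\ge0 .$$

*Step 1: a box of singular matrices.* Choose $\theta$ with $\theta b<0$, so small in absolute value that $b+\theta a$ has the sign of $b$ and that $m_{hi}+\theta m_{ki}\ne0$ whenever $(m_{hi},m_{ki})\ne(0,0)$. There is a $\tau\in(0,1)$ with $(1-\tau)\theta+\tau(b+\theta a)=0$. Put
$$y=e_h+\theta e_k,\qquad \eta=M^{\mathrm T}y-y,$$
$$\zeta=\{i\ne h,k: m_{hi}=m_{ki}=0\},\qquad \rho=N\setminus(\zeta\cup\{k\}).$$
Then $\eta_i=0$ for $i\in\zeta$ and $\eta_j\ne0$ for $j\in\rho$. In particular, $h\in\rho$ and $\eta_h=-1$. Consider the box
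$$F=\{t\in[0,1]^n: t_h=1,\ t_k=\tau,\ t_j=0\text{ for }j\in\rho\setminus\{h\}\}.$$
The $i$th entry of $y^{\mathrm T}C(t)$ is $y_i+t_i\eta_i$, so $y^{\mathrm T}C(t)=0$ on $F$. Since $y_h=1$, it follows that
$$\operatorname{adj}C(t)=\xi(t)\,y^{\mathrm T},\qquad C(t)\xi(t)=0\qquad(t\in F),$$
where $\xi(t)$ is the $h$th column of the adjugate.

On $F$, row $h$ of $C(t)$ is $\tau b\,e_k^{\mathrm T}$, and hence $\xi_k(t)=0$. At the point of $F$ with $t_\zeta=0$ we have $\xi_h(t)=1-\tau+\tau a>0$.

Define
$$w_i(t)=(1-t_i)\xi_i(t),\qquad z_i(t)=-t_i\xi_i(t). \tag{5}$$
Then $w(t)=Mz(t)$ and $w(t)-z(t)=\xi(t)$. For $t\in F$ and $j\in\rho$, let $t^{(j)}$ be $t$ with $t_j$ replaced by $1-t_j$. We have $p(t)=0$, and
$$\partial p/\partial t_j=\big(\operatorname{adj}C(t)\,(M-I)e_j\big)_j=\xi_j(t)\eta_j .$$
As $p$ is affine in $t_j$,
$$p(t^{(j)})=(1-2t_j)\,\xi_j(t)\,\eta_j=\eta_j\big(w_j(t)+z_j(t)\big). \tag{6}$$

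*Step 2: choice of the index set.* Let $s_j=\operatorname{sign}\eta_j$ if $j\in\rho$ and $\xi_j$ is not identically zero on $F$, and let $s_j=0$ otherwise. Then $s_h\ne0=s_k$. Hence some $\alpha\in\mathcal A$ contains $k$ and has $s_\alpha$ unisigned.

Choose $l\in\alpha$ with $s_l\ne0$, and a vertex of $F$ at which $\xi_l\ne0$. Let $F'$ consist of the points of $F$ that agree with this vertex outside $\alpha$. Its free coordinates are $\zeta'=\zeta\cap\alpha$; if there are none, $F'$ is a single point. Because $k\in\alpha$, the box $F'$ lies in an $\alpha$-face $\Phi$ of the cube. This face also contains $t^{(j)}$ for all $t\in F'$ and $j\in\alpha\cap\rho$.

By Proposition 3.3, $p$ does not change sign on $\Phi$. Since $s_\alpha$ is unisigned, (6) shows that the numbers $w_j(t)+z_j(t)$, for $t\in F'$ and $j\in\alpha\cap\rho$, do not include two of opposite signs. One of $w_j(t)$ and $z_j(t)$ is zero, because $t_j\in\{0,1\}$. Negating $\xi$, $w$ and $z$ if necessary, we may therefore assume that
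$$w_j(t)\ge0,\quad z_j(t)\ge0,\quad w_j(t)z_j(t)=0\qquad(t\in F',\ j\in\alpha\cap\rho). \tag{7}$$

The multi-affine function $t\mapsto p(t^{(l)})$ does not change sign on $F'$ and is nonzero at a vertex. Consequently,
$$\xi_l(t)\ne0\quad\text{and}\quad\operatorname{rank}C(t)=n-1\quad\text{on the relative interior of }F'. \tag{8}$$
Also, $p$ is not identically zero on $\Phi$. Fix a vertex of $\Phi$ whose support $\gamma$ has $\det M_{\gamma\gamma}\ne0$, and let $\overline M=\wp_\gamma(M)$.

*Step 3: a homogeneous solution.* For $0<\delta<\frac12$, consider the points of $F'$ with $\delta\le t_i\le1-\delta$ for all $i\in\zeta'$. Map this box into itself by sending each such $t_i$ to the point of $[\delta,1-\delta]$ nearest to $t_i-\xi_i(t)$. Brouwer's theorem gives a fixed point $t^\delta$. For $i\in\zeta'$,
$$\xi_i(t^\delta)>0\Rightarrow t_i^\delta=\delta,\qquad \xi_i(t^\delta)<0\Rightarrow t_i^\delta=1-\delta .$$
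Let $w^\delta$ and $z^\delta$ be $w(t^\delta)$ and $z(t^\delta)$ divided by $\|\xi_\alpha(t^\delta)\|_\infty$, which is positive by (8). From (5), for each $i\in\zeta'$,
$$w_i^\delta=z_i^\delta=0,\qquad\text{or}\qquad w_i^\delta z_i^\delta<0\ \text{ and }\ \min(w_i^\delta,z_i^\delta)\ge-\delta. \tag{9}$$

Along a sequence $\delta\to0$, the bounded vectors $(w_\alpha^\delta,z_\alpha^\delta)$ converge to a pair $(w^0,z^0)$, indexed by $\alpha$, with $\|w^0-z^0\|_\infty=1$. We have $w_k^0=z_k^0=0$. By (7) and (9), the pair is nonnegative and complementary.

For $i\notin\alpha$, the coordinate $t_i^\delta$ is $1$ if $i\in\gamma$ and $0$ otherwise. So (5) shows that $\bar z^\delta$ vanishes outside $\alpha$, whence $\bar w_\alpha^\delta=\overline M_{\alpha\alpha}\bar z_\alpha^\delta$. In the limit,
$$\bar w^0=\overline M_{\alpha\alpha}\bar z^0,\qquad \bar z^0\in\mathrm{SOL}_+(0,\overline M_{\alpha\alpha}).$$

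*Step 4: the contradiction.* Since $\overline M_{\alpha\alpha}\in\mathbf{E_1}$, condition (3) supplies a vector for $\bar z^0$. Extend it by zeros to $\bar u\in\mathcal R^n$, and put $\bar v=-\overline M^{\mathrm T}\bar u$. Then $\bar u^{\mathrm T}\bar w+\bar v^{\mathrm T}\bar z=0$ whenever $\bar w=\overline M\bar z$. Interchanging $\bar u_i$ and $\bar v_i$ for $i\in\gamma$ gives a nonzero pair $(u,v)$ with
$$u^{\mathrm T}w+v^{\mathrm T}z=0\quad\text{whenever }w=Mz. \tag{10}$$
Thus $v=-M^{\mathrm T}u$ and $u\ne0$. In these coordinates, (3) reads
$$u_i,v_i\ge0,\qquad u_i>0\Rightarrow z_i^0>0,\qquad v_i>0\Rightarrow w_i^0>0\qquad(i\in\alpha). \tag{11}$$
In particular, $u_k=v_k=0$.

Fix a $\delta$ in our sequence so small that the positive entries of $(w^0,z^0)$ are also positive in $(w^\delta,z^\delta)$, and write $t=t^\delta$. For each $i\notin\zeta'\cup\{k\}$,
$$t_i=0\ \text{ and }\ u_i=z_i^\delta=0,\qquad\text{or}\qquad t_i=1\ \text{ and }\ v_i=w_i^\delta=0. \tag{12}$$
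This follows from (5) and $\bar u_i=0$ when $i\notin\alpha$, and from (5) and (11) when $i\in\alpha\cap\rho$. Hence (10) gives
$$\sum_{i\in\zeta'}\big(u_iw_i^\delta+v_iz_i^\delta\big)=0 .$$
If $u_i>0$ in this sum, then $z_i^\delta>0$, and so $w_i^\delta<0$ by (9). Likewise $v_i>0$ forces $z_i^\delta<0$. Therefore $u_i=v_i=0$ for all $i\in\zeta'$.

The $i$th entry of $u^{\mathrm T}C(t)$ is $(1-t_i)u_i-t_iv_i$, and we have now shown that it vanishes for every $i$. By (8), $u$ is a nonzero multiple of $y$. This is impossible, since $u_k=0$ and $y_k=\theta\ne0$. $\square$

### 4.2. Counterexamples for all other families

Given $k\in N$ and a signing $s$ with $s_k=0$, define
$$M(k,s)=I-\frac{ss^{\mathrm T}}{s^{\mathrm T}s}+s\,e_k^{\mathrm T}.$$
For instance, $k=3$ and $s=(1,-1,0)$ give
$$\begin{bmatrix}1/2&1/2&1\\ 1/2&1/2&-1\\ 0&0&1\end{bmatrix}.$$

**Lemma 4.2.** *The matrix $M=M(k,s)$ is column sufficient but not row sufficient. If $\overline M=\wp_\gamma(M)$ and $\overline M_{\alpha\alpha}\notin\mathbf L$, then*
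$$k\in\alpha,\qquad s_\alpha\text{ is unisigned},\qquad (\operatorname{supp}s)\setminus\alpha\subseteq\gamma .$$

**Proof.** Row $k$ of $M$ is $e_k^{\mathrm T}$. On vectors with $z_k=0$, the matrix acts as the orthogonal projection with kernel spanned by $s$. So $M$ is block triangular with positive semidefinite diagonal blocks, and $M\in\mathbf{P_0}$.

If $z_i(Mz)_i\le0$ for all $i$, then $z_k=0$ and $z^{\mathrm T}Mz\le0$, so
$$z=\lambda s\ \text{ for some scalar }\lambda,\qquad Mz=0. \tag{13}$$
Thus $M\in\mathbf{CSU}$. For $y=e_k-2s$ we have $M^{\mathrm T}y=(1-2s^{\mathrm T}s)e_k$ and $y_k=1$, so $M\notin\mathbf{RSU}$.

Suppose that $k\notin\alpha$. Let $\bar z$ be supported in $\alpha$ and let $\bar w=\overline M\bar z$. One of $w_k$ and $z_k$ equals $\bar z_k=0$, and $w_k=z_k$, so $z_k=0$. Hence $\bar z^{\mathrm T}\bar w=z^{\mathrm T}Mz\ge0$. Thus $\overline M_{\alpha\alpha}$ is positive semidefinite and lies in $\mathbf L$.

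Now let $\overline M_{\alpha\alpha}\notin\mathbf L$, so that $k\in\alpha$. This submatrix is in $\mathbf{P_0}\subset\mathbf{E_0}$, so it fails to be in $\mathbf{E_1}$, and $\mathrm{SOL}_+(0,\overline M_{\alpha\alpha})$ is nonempty. Extend a member by zeros to $\bar z$, and put $\bar w=\overline M\bar z$. All products $w_iz_i=\bar w_i\bar z_i$ vanish, so (13) holds and $\bar w+\bar z=\lambda s$. The vector $\bar w_\alpha+\bar z_\alpha$ is nonnegative and nonzero. Hence $\lambda\ne0$ and $s_\alpha$ is unisigned. Finally, if $s_i\ne0$ and $i\notin\alpha$, then $z_i\ne0=\bar z_i$, so $i\in\gamma$. $\square$

### 4.3. The characterization: $\mathbf{RSU}=(\mathbf L_{[\mathcal A]})^{\mathbf f}$

**Theorem 4.3.** *For $n\ge2$ and a family $\mathcal A$ of nonempty subsets of $N$, the following are equivalent:*

(a) *$\mathcal A$ is decisive;*

(b) $(\mathbf L_{[\mathcal A]})^{\mathbf f}=\mathbf{RSU}$;

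(c) $(\mathbf L_{[\mathcal A]})^{\mathbf{fr}}=\mathbf{SU}$.

**Proof.** Theorem 4.1 and (4) show that (a) implies (b). Since $\mathbf{SU}=\mathbf{RSU}^{\mathbf r}$, (b) implies (c).

Suppose that (a) fails for $k$ and $s$, and let $M=M(k,s)$. By Lemma 4.2, $M\in(\mathbf L_{[\mathcal A]})^{\mathbf f}$. Its transpose is row sufficient, so it belongs to this class by (4). As $M\notin\mathbf{SU}$, (c) fails. $\square$

**Corollary 4.4.** *Let $1\le r\le n$. Then $(\mathbf L_{[r]})^{\mathbf f}=\mathbf{RSU}$ if and only if $2\le r\le\lfloor n/2\rfloor+1$. There is a single matrix outside $\mathbf{RSU}$ that lies in $(\mathbf L_{[r]})^{\mathbf f}$ for all the other values of $r$.*

**Proof.** Let $s$ be a signing with $s_k=0$. After negating $s$ if necessary, it has a positive entry and at most $\lfloor(n-1)/2\rfloor$ negative ones. At least $\lfloor n/2\rfloor$ indices other than $k$ then carry nonnegative entries. If $1\le r-1\le\lfloor n/2\rfloor$, choose $r-1$ of them, including a positive one, and adjoin $k$. This shows that the sets of size $r$ form a decisive family.

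Conversely, take $s$ with $s_k=0$, with $\lfloor n/2\rfloor$ entries $1$ and with $\lfloor(n-1)/2\rfloor$ entries $-1$. If $k\in\alpha$ and $s_\alpha$ is unisigned, then $2\le|\alpha|\le\lfloor n/2\rfloor+1$. Apply Lemma 4.2 to $M(k,s)$. $\square$

Unless P = NP, condition (a) cannot be replaced by one that is checkable in polynomial time.

**Corollary 4.5.** *Given $N$ and a list of the members of $\mathcal A$, deciding whether $(\mathbf L_{[\mathcal A]})^{\mathbf f}=\mathbf{RSU}$ is co-NP-complete.*

**Proof.** A pair $(k,s)$ certifies failure. For hardness, we use the theorem of Klee, Ladner and Manber [11] that it is co-NP-complete to decide whether a $\{0,\pm1\}$-matrix $B$ is sign-independent. This property means that $\operatorname{diag}(x)B$ has a unisigned column for every signing $x$ of the rows.

Let $N$ consist of an index $k$ and two indices $i^+,i^-$ for each row $i$ of $B$. Let $\mathcal A$ consist of all pairs avoiding $k$, all triples $\{k,i^+,i^-\}$ and, for each column $j$, the set
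$$\alpha_j=\{k\}\cup\{i^+:b_{ij}=1\}\cup\{i^-:b_{ij}=-1\}.$$
The pairs and triples meet the requirement of decisiveness at every index other than $k$. A signing $s$ with $s_k=0$ is unisigned on none of the triples exactly when $s_{i^+}=x_i=-s_{i^-}$ for some signing $x$. In that case, $s_{\alpha_j}$ is unisigned if and only if column $j$ of $\operatorname{diag}(x)B$ is. So $\mathcal A$ is decisive if and only if $B$ is sign-independent. $\square$

## 5. The number of submatrices required

Let $\mu(n)$ be the least size of a family $\mathcal A$ with $(\mathbf L_{[\mathcal A]})^{\mathbf f}=\mathbf{RSU}$. By Theorem 4.3, it is the least size of a decisive family.

### 5.1. Upper bound: $\mu(n)\le n\log_2n$

**Theorem 5.1.** *There is a decisive family consisting of*
$$n\lceil\log_2n\rceil-2^{\lceil\log_2n\rceil}+1\ \le\ n\log_2n$$
*sets of consecutive indices.*

**Proof.** We attach a family to each interval of integers, recursively. An interval with one element receives the empty family. An interval with $m\ge2$ elements is split into a left half and a right half, of sizes $\lfloor m/2\rfloor$ and $\lceil m/2\rceil$. It receives the families of both halves, together with the $m-1$ subintervals that properly contain one of the halves. The sizes satisfy
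$$g(1)=0,\qquad g(m)=g(\lfloor m/2\rfloor)+g(\lceil m/2\rceil)+m-1 .$$
This is the merge sort recurrence, and its solution is the stated number [12, Section 5.3.1].

By induction, one can pass from any $\{k\}$ to $N$ through members of the family, adding one index at a time. If $s$ is a signing with $s_k=0$, the first set in this chain that meets $\operatorname{supp}s$ does so in exactly one index. On that set, $s$ is unisigned. $\square$

**Remark 5.2.** Decisive families need not contain such chains. For $n=8$, identify $N$ with $\mathbb F_2^3$ and take the $14$ affine planes. Deleting $k$ from the planes through $k$ leaves a Fano plane. Its incidence matrix is sign-independent, because the permanent and the absolute value of the determinant both equal $24$. So these $14$ sets are decisive, whereas Theorem 5.1 uses $17$ sets and there are $28$ pairs.

### 5.2. Lower bound: $\mu(n)\ge n\ln\frac{n+3}4$

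A lower bound must cover families like the one in Remark 5.2. The next lemma combines two standard devices from hypergraph colouring: a dimension count, as in Seymour [15], and a random colouring, as in Erdős [8].

**Lemma 5.3.** *Let $\mathcal A$ be decisive, and let $\alpha_1,\dots,\alpha_m$ be its members containing a given index $k$, with $a_j=|\alpha_j|$. Then*
$$\sum_{j=i+1}^m2^{\,i+2-a_j}\ge1\qquad(0\le i\le n-2). \tag{14}$$
*In particular, $m\ge n-1$.*

**Proof.** Let $V$ be the space of vectors $x\in\mathcal R^n$ that have $x_k=0$ and whose entries sum to zero over $\alpha_j$ for each $j\le\min(i,m)$. Then $\dim V\ge n-1-i\ge1$. Choose $\beta\subseteq N$ so that $x\mapsto x_\beta$ is an isomorphism from $V$ onto $\mathcal R^\beta$. Let $x\in V$ be the random vector for which $x_\beta$ is uniformly distributed on $\{-1,1\}^\beta$.

The sign vector of $x$ is a signing that vanishes at $k$, so $x_{\alpha_j}$ is unisigned for some $j$. This $j$ must exceed $i$, since the entries of a unisigned vector cannot sum to zero. For any fixed $j$ we have $|\alpha_j\cap\beta|\ge a_j-i-1$. The probability that $x_{\alpha_j}$ is unisigned is therefore at most
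$$2^{1-|\alpha_j\cap\beta|}\le2^{\,i+2-a_j}.$$
Summing over $j>i$ gives (14). For $i=n-2$ the sum cannot be empty, so $m\ge n-1$. $\square$

**Theorem 5.4.** *Every decisive family has at least $n\ln\frac{n+3}4$ members.*

**Proof.** Since
$$|\mathcal A|=\sum_{k\in N}\ \sum_{\alpha\in\mathcal A:\,k\in\alpha}\frac1{|\alpha|},$$
it suffices to show that each inner sum is at least $\ln\frac{n+3}4$. Fix $k$, and number the sets in Lemma 5.3 so that $a_1\le\dots\le a_m$. Put
$$W_j=\frac1{a_1}+\dots+\frac1{a_j},\qquad \varphi(j)=\ln\frac{j+4}4,$$
so that $W_0=\varphi(0)=0$.

Suppose that $W_m<\varphi(n-1)$. Let $i$ be the largest index in $\{0,\dots,m\}$ with $W_i\ge\varphi(i)$. Then $\varphi(i)\le W_m<\varphi(n-1)$, so $i\le n-2$. For $1\le d\le m-i$,
$$\frac d{a_{i+d}}\le W_{i+d}-W_i<\ln\frac{i+4+d}{i+4}\le\frac d{\sqrt{(i+4)(i+4+d)}} .$$
The last step is the inequality between the geometric and logarithmic means. Using $8+d\ge4\sqrt{4+d}$, we obtain
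$$a_{i+d}>\sqrt{i^2+(8+d)i+4(4+d)}\ \ge\ i+2\sqrt{4+d}.$$
Now (14) gives
$$1\le\sum_{d\ge1}4^{1-\sqrt{4+d}}\le\int_0^\infty4^{1-\sqrt{4+x}}\,dx=\frac1{\ln4}+\frac1{2(\ln4)^2}<0.99,$$
a contradiction. $\square$

Combining Theorems 4.3, 5.1 and 5.4, we have

**Corollary 5.5.** *For all $n\ge2$,*
$$n\ln\frac{n+3}4\le\mu(n)\le n\log_2n .$$

For example, Theorems 5.1 and 5.4 give $5682\le\mu(1024)\le9217$, while $\binom{1024}2=523776$.

### 5.3. Submatrices of bounded order

The saving over the pairs comes from testing large submatrices, and the trade-off can be determined up to a constant factor. Let $\mu(n,r)$ be the least size of a decisive family whose members have at most $r$ elements.

**Corollary 5.6.** *For $2\le r\le n$,*
$$\max\Big\{\frac{n(n-1)}r,\ n\ln\frac{n+3}4\Big\}\le\mu(n,r)\le\frac{n^2}{r-1}+n\log_2r .$$
*Hence $\mu(n,r)=\Theta(n^2/r+n\log n)$, uniformly in $r$.*

**Proof.** By Lemma 5.3, each index lies in at least $n-1$ members. Together with Theorem 5.4, this gives the lower bound.

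For the upper bound, partition $N$ into $\lceil n/(r-1)\rceil$ intervals of size at most $r-1$. For each interval $\beta$, take the family attached to it in the proof of Theorem 5.1, and also the sets $\beta\cup\{j\}$ with $j\notin\beta$. The total is at most $n\log_2r+n(\lceil n/(r-1)\rceil-1)$.

Let $k\in\beta$, and let $s$ be a signing with $s_k=0$. If $s_\beta\ne0$, the family attached to $\beta$ contains a suitable set. Otherwise, $\beta\cup\{j\}$ is suitable for any $j\in\operatorname{supp}s$. $\square$

### 5.4. Selecting the pivots as well

One might also omit some transforms, or let the family depend on the transform. The total number of tests then remains exponential. Say that $M$ *passes the test* $(\gamma,\alpha)$ if $M_{\gamma\gamma}$ is singular or $(\wp_\gamma(M))_{\alpha\alpha}\in\mathbf L$.

**Proposition 5.7.** *If every $n\times n$ matrix that passes all tests in a fixed list is row sufficient, then the list has at least $2^{n-2}$ entries.*

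**Proof.** Consider the triples $(k,s,\beta)$ in which $s$ is a signing with support $N\setminus\{k\}$ and $\beta$ is a proper subset of $N\setminus\{k\}$. There are $n2^{n-1}(2^{n-1}-1)$ of them. The block $M(k,s)_{\beta\beta}$ is positive definite, so $\wp_\beta(M(k,s))$ is defined. This matrix is not row sufficient, and so it fails some test in the list.

If it fails $(\gamma,\alpha)$, Lemma 4.2 shows that $k\in\alpha$, that $s_\alpha$ is unisigned, and that $N\setminus\alpha\subseteq\beta\triangle\gamma$. With $r=|\alpha|$, this leaves at most $r$ choices of $k$, then $2^{n-r+1}$ choices of $s$ and $2^{r-1}$ choices of $\beta$. One test therefore accounts for at most $n2^n$ triples. The number of tests is an integer no smaller than $2^{n-2}-\frac12$. $\square$

## 6. Conclusions

Completeness in the identities $\mathbf{RSU}=\mathbf L^{\mathbf{cf}}$ and $\mathbf{SU}=\mathbf L^{\mathbf{cfr}}$ of [2] can be weakened to any decisive family of index sets, and to no other family:
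$$\mathbf{RSU}=(\mathbf L_{[\mathcal A]})^{\mathbf f}\iff\mathbf{SU}=(\mathbf L_{[\mathcal A]})^{\mathbf{fr}}\iff\mathcal A\text{ is decisive}.$$
In particular, a family that detects the finitely many matrices $M(k,s)$ detects every matrix of order $n$ that is not row sufficient. The largest single order that suffices is $\lfloor n/2\rfloor+1$, and the smallest sufficient number of index sets is of order $n\log n$.

We have not determined the leading constant. Our bounds confine the limit points of $\mu(n)/(n\ln n)$ to the interval $[1,\,1/\ln2]$. By Theorem 4.3, closing this gap is a problem about set systems alone.
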